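\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\widetilde m}
\newcommand{\asto}{\stackrel{a.s.}{\longrightarrow}}

\begin{document}

\title{\textbf{How Far Pseudo-Bayes Factors Can Overshoot the Kullback--Leibler Rate for Dependent Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pseudo-Bayes factor is the leave-one-out counterpart of the Bayes factor. For dependent data, \citet{CB20} define it by deleting one conditional density at a time from the likelihood. They assert that, under Shalizi's conditions, its almost sure exponential rate against the true model is minus the Kullback--Leibler divergence rate, as for the Bayes factor.

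In this article we disprove the assertion and compute the discrepancy in two classes of models fitted to stationary ergodic data. The first is Gaussian ARMA models with unknown presample innovations, when the data have finite variance and the coefficients range over a compact set with no moving average unit roots and a unique best fit. The second is logistic autoregressions with a smooth, uniformly expanding recursion and an unknown initial state. In both, the rate of the pseudo-Bayes factor exceeds that of the Bayes factor by exactly the sum of the positive Lyapunov exponents of the recursion. The ARMA models with known coefficients attain a general upper bound on the excess, in every dimension.

We then give a misspecified MA(1) model that satisfies all the hypotheses of the assertion, and whose Bayes factor tends to zero exponentially while its pseudo-Bayes factor tends to infinity at any prescribed exponential rate. A second example does the same with all leave-one-out posteriors consistent. For binary data, a one-parameter model comes arbitrarily close to the largest possible rate, the entropy rate of the data. Finally, for the moving average models we consider, deleting a forward block removes the excess only if its length is $n-o(n)$, and no choice of symmetric blocks removes it for all of them.
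\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian models are commonly compared through their marginal likelihoods or through cross-validation. Let a model $\mathcal M$ have parameter $\theta\in\Theta$ and prior $\Pi$, and write $f_t(\theta)$ for the conditional density of the observation $y_t$ given $\theta$ and $y_1,\ldots,y_{t-1}$. Put
\begin{equation}
m_n=\int\prod_{s=1}^nf_s\,d\Pi,\qquad
c_{n,t}=\frac{\int f_t\prod_{s\le n,\,s\ne t}f_s\,d\Pi}{\int\prod_{s\le n,\,s\ne t}f_s\,d\Pi},\qquad
\tm_n=\prod_{t=1}^nc_{n,t}.
\label{eq:def}
\end{equation}
The Bayes factor (BF) between two models is the ratio of their values of $m_n$. The pseudo-Bayes factor (PBF) is the ratio of their values of $\tm_n$. For independent observations PBF is due to \citet{GE79}, and \citet{GD94} discussed its asymptotics in regular models. The version (\ref{eq:def}) for dependent observations is that of \citet[equations (2.3)--(2.5)]{CB20}. It is also the target of importance sampling cross-validation when the conditional densities are supplied as the pointwise likelihood.

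\citet{CMB20} studied the almost sure exponential rate of BF under the conditions of \citet{Shalizi09}, which allow dependence and misspecification. The main theorem of \citet{CB20} states that PBF has the same rate, namely minus the smallest Kullback--Leibler (KL) divergence rate from the truth. It would follow that PBF rejects, exponentially fast, every such model whose KL-divergence rate is positive.

Other work on cross-validation for time series points in both directions. \citet{BHK18} justify ordinary cross-validation for pure autoregressions with uncorrelated errors, and \citet{Cooper23} obtain finite sample distributions of Bayesian cross-validation scores for autoregressions with covariates. On the other hand, \citet{BGV20} observe that leave-one-out scores are optimistic because they use the future, and illustrate this numerically. \citet{HAB22} advise rolling-origin evaluation for models with an internal state. A standard remedy for dependence is to delete a block around the held-out point \citep{BCN94}. We know of no earlier result showing that the optimism of (\ref{eq:def}) can be of order $n$ on the logarithmic scale in a fixed finite-dimensional model, or determining its size.

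In this article we show that it can, and we find the constant. A simple case displays the effect. Let the data follow the stationary Gaussian moving average $y_t=\xi_t+b\xi_{t-1}$, with $0<b<1$ and unit innovation variance. Let $\M$ be the model $y_t=e_t+b^{-1}e_{t-1}$ with $e_t\sim N(0,b^2)$, whose only parameter is $e_0\sim N(0,b^2)$. The marginal law of the data under $\M$ is the true law, so BF equals $1$ for every $n$. Yet PBF equals $b^{-n+o(n)}$ almost surely. The recursion that recovers $e_t$ from $e_0$ is unstable, so the later factors of the likelihood determine $e_0$ with exponential precision. The marginal likelihood pays for this precision through the prior, whereas the cross-validation densities do not.

Our results are as follows.
\begin{enumerate}
\item[(i)] For smooth finite-dimensional models, $\log(PBF/BF)$ is at most half the log-determinant of a bound on the posterior curvature, plus a term depending on the prior density (Theorem \ref{th:upper}).
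\item[(ii)] Consider Gaussian ARMA models whose coefficients range over a compact set without moving average unit roots. We determine the asymptotics of PBF for all stationary ergodic data with finite variance. If the best fit is unique, the rate of PBF exceeds that of BF by $\sum\log(1/|z|)$, summed over the zeros $z$ of its moving average polynomial in the unit disc. With known coefficients this attains the bound in (i) (Theorem \ref{th:arma} and Remark \ref{rem:sharp}).
\item[(iii)] For logistic autoregressions with a smooth, uniformly expanding, possibly nonlinear recursion, and non-constant stationary ergodic binary data, the excess is the Lyapunov exponent of the recursion. For each tolerance, a single such model has a PBF rate within that tolerance of the largest possible value, for all these data (Theorem \ref{th:binary} and Corollary \ref{cor:entropy}).
\item[(iv)] Under all the hypotheses of \citet{CB20}, the PBF rate of a false model against the truth can be any positive number, while the BF rate is negative. This remains so when all leave-one-out posteriors concentrate at the unique KL minimizer (Theorems \ref{th:ma1} and \ref{th:consistent}).
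\item[(v)] For the polynomials $1+\rho z^q$ with $\rho>1$ known, we find the exact excess when blocks are deleted. Forward blocks remove it only if their length is $n-o(n)$. No sequence of symmetric blocks removes it for both $q=1$ and $q=2$ (Theorem \ref{th:blocks}).
\end{enumerate}

Several ingredients are classical. The exact moving average likelihood, with its determinant term, is obtained by integrating out the presample innovations; see \citet{Osborn76} and \citet{DS11}. Its invariance under reflection of roots is standard \citep{BD91}, and our second counterexample uses an all-pass filter \citep{BDT01}. That an unstable recursion can transmit a real number with exponential precision is the idea of the feedback code of \citet{SK66}. Our contribution is the analysis of the cross-validation densities and its consequences.

The article is organized as follows. Section \ref{sec:prelims} fixes the setup and states the assertion under study. Section \ref{sec:upper} gives the upper bound. Sections \ref{sec:arma} and \ref{sec:binary} establish convergence of PBF in the Gaussian and binary models, and Section \ref{sec:examples} contains the counterexamples. Block deletion is treated in Section \ref{sec:blocks}, and Section \ref{sec:summary} concludes. Shalizi's conditions are recalled in Appendix \ref{app}.

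\section{Preliminaries and general setup}
\label{sec:prelims}

\subsection{The excess of PBF over BF}
Throughout, $\Pi$ is proper and each $f_t$ is positive and bounded in $\theta$. Let $L_n=\prod_{t\le n}f_t$, and let $\Pi_n$ be the posterior. The true model $\M_0$ has no free parameter, so for it both $m_n$ and $\tm_n$ equal the true likelihood $L_n^0$. We write
\[
BF^{(n)}=\frac{m_n}{L_n^0},\qquad PBF^{(n)}=\frac{\tm_n}{L_n^0},\qquad
\Delta_n=\frac1n\log\frac{\tm_n}{m_n},
\]
and call $\Delta_n$ the \emph{excess}. It equals $n^{-1}\log(PBF^{(n)}/BF^{(n)})$, and is defined even if the data have no density. From (\ref{eq:def}) we have the familiar harmonic mean identity \citep{GD94}
\begin{equation}
c_{n,t}^{-1}=\int f_t^{-1}\,d\Pi_n.
\label{eq:harmonic}
\end{equation}
The letter $C$ denotes a finite positive constant, not depending on $n$ or $t$, whose value may change between occurrences.

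\subsection{The asserted convergence of PBF}
Let $R_n(\theta)=L_n(\theta)/L_n^0$, and let $h(\theta)=-\lim_n n^{-1}E\log R_n(\theta)$ be the KL-divergence rate. For a parameter-free true model, the hypotheses of Theorem 1 of \citet{CB20} are the following.
\begin{itemize}
\item[(H)] Conditions (S1)--(S7) of Appendix \ref{app} hold. The space $\Theta$ is a complete separable metric space, and each $f_t$ is bounded and continuous on it. The infimum of $h$ is attained at a point $\tilde\theta$ that does not represent the true model.
\end{itemize}
The asserted conclusion is
\begin{equation}
\frac1n\log PBF^{(n)}\asto-h(\tilde\theta).
\label{eq:claim}
\end{equation}
Their argument obtains $c_{n,t}\to f_t(\tilde\theta)$ for each fixed $t$ and then averages over $t\le n$. The second step requires a uniformity in $t$ that (H) does not supply.

\begin{remark}
A positive limit in (\ref{eq:claim}) is a phenomenon of dependence. Suppose that the observations are independent under both $\M_0$ and every $\theta$. Then the ratio of $c_{n,t}$ to the true density of $y_t$ has expectation at most $1$. The inequality of arithmetic and geometric means gives $E\{(PBF^{(n)})^{1/n}\}\le1$, and Fatou's lemma rules out a positive constant limit.
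\end{remark}

\section{A general upper bound on the excess}
\label{sec:upper}

Jensen's inequality applied to (\ref{eq:harmonic}) gives $\log c_{n,t}\le\int\log f_t\,d\Pi_n$. Summing over $t$,
\begin{equation}
\log\tm_n\le\int\log L_n\,d\Pi_n=\log m_n+\int\log\frac{d\Pi_n}{d\Pi}\,d\Pi_n.
\label{eq:jensen}
\end{equation}
So a positive excess requires the posterior to gain information of order $n$ over the prior.

\begin{theorem}
\label{th:upper}
Let $\Theta=\R^d$ and let $\Pi$ have a positive density $\varpi$. Suppose that $\log(\varpi L_n)$ is twice continuously differentiable and that $-\nabla^2\log(\varpi L_n)\preceq J_n$ on $\R^d$, for a positive definite matrix $J_n$ which may depend on the data but not on $\theta$. Then
\[
n\Delta_n\le\frac12\log\det\left(\frac{J_n}{2\pi}\right)-\int\log\varpi\,d\Pi_n.
\]
In particular, if the last integral is $o(n)$, then
\begin{equation}
\limsup_{n\to\infty}\Delta_n\le\limsup_{n\to\infty}\frac1{2n}\log\det J_n.
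\label{eq:upper}
\end{equation}
\end{theorem}
\begin{proof}
Let $\varpi_n$ be the posterior density. By Taylor's theorem, for all $\theta$ and $v$,
\[
\varpi_n(\theta+v)\ge\varpi_n(\theta)\exp\{v^T\nabla\log\varpi_n(\theta)-v^TJ_nv/2\}.
\]
Integrating over $v$ gives $1\ge\varpi_n(\theta)\det(J_n/2\pi)^{-1/2}$. Substitute this bound on $\varpi_n$ into (\ref{eq:jensen}).
\end{proof}

Under these conditions PBF cannot overshoot when $\det J_n$ grows subexponentially. Remark \ref{rem:sharp} will show that (\ref{eq:upper}) cannot be improved.

\section{Convergence of PBF in Gaussian ARMA models}
\label{sec:arma}

\subsection{The model}
Let $(y_t)_{t\in\mathbb Z}$ be stationary and ergodic with $Ey_0^2<\infty$, of which $y_1,\ldots,y_n$ are observed. Fix $p\ge0$ and $q\ge1$. Let $\psi=(a,b,\sigma)$, where $\sigma>0$,
\[
a(z)=1-a_1z-\cdots-a_pz^p,\qquad b(z)=1+b_1z+\cdots+b_qz^q.
\]
With $\mathsf L$ the lag operator, let $w_t$ be $a(\mathsf L)y_t$ computed with zeros in place of the unobserved $y_s$, $s\le0$. The model is
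\begin{equation}
w_t=b(\mathsf L)e_t,\qquad e_t\stackrel{iid}{\sim}N(0,\sigma^2),\qquad t\ge1.
\label{eq:arma}
\end{equation}
Its parameter is $\theta=(\psi,u)$, where $u=(e_{1-q},\ldots,e_0)$. Given $\theta$, the data determine $e_1,e_2,\ldots$ recursively, and $f_t(\theta)$ is the $N(0,\sigma^2)$ density at $e_t$. Under the prior, $\psi\sim\nu$ and $u\mid\psi\sim N(0,\sigma^2I_q)$. We make the following assumption.
\begin{itemize}
\item[(A)] The support $\Psi$ of $\nu$ is a compact subset of $\R^{p+q}\times(0,\infty)$, and for no $\psi\in\Psi$ does $b$ vanish on the unit circle.
\end{itemize}
Define
\[
\lambda(b)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|b(e^{i\omega})|\,d\omega=\sum_{z:\,b(z)=0,\ |z|<1}\log\frac1{|z|},
\]
where the second equality is Jensen's formula and zeros are counted with multiplicity. This is the sum of the positive Lyapunov exponents of the recursion for $e_t$. It vanishes exactly when $b$ is invertible.

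By (A) there is $r\in(0,1)$ such that no $b$ vanishes on the annulus $r\le|z|\le1/r$. By Cauchy's estimates, the $j$-th Laurent coefficients of $1/b$ and of $a/b$ on this annulus are at most $Cr^{|j|}$ in modulus, uniformly over $\Psi$. Writing $a(z)/b(z)=\sum_{j\in\mathbb Z}\gamma_jz^j$, put
\[
\eps_t(\psi)=\sum_{j\in\mathbb Z}\gamma_jy_{t-j},\qquad
\ell_t(\psi)=\frac12\log(2\pi\sigma^2)+\frac{\eps_t(\psi)^2}{2\sigma^2}.
\]
Then $b(\mathsf L)\eps_t=a(\mathsf L)y_t$ for all $t$. If $b$ is not invertible, $\eps_t$ in general depends on future observations. Also put
\[
V_t=\sum_{j\in\mathbb Z}r^{|j|}|y_{t-j}|,\qquad M_n=1+\max_{0\le t\le n}V_t,\qquad \delta_t=r^t+r^{n-t}.
\]
We have $\sup_\psi|\eps_t(\psi)|\le CV_t$, $V_{t-1}\le V_t/r$ and $\sum_{t=1-q}^n\delta_t\le C$. Since $EV_0^2<\infty$, the Borel--Cantelli lemma gives $M_n^2=o(n)$ almost surely.

\subsection{Cross-validation densities for fixed coefficients}
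Let $m_n(\psi)$ and $c_{n,t}(\psi)$ be the quantities (\ref{eq:def}) when $\psi$ is fixed and only $u$ is integrated out. Let $B$ be the $n\times(n+q)$ matrix that maps $(e_{1-q},\ldots,e_n)$ to $(b(\mathsf L)e_t)_{t=1}^n$, and let $D_n(b)=\det(BB^T)$.

\begin{lemma}
\label{lem:fixed}
Assume (A). There is $C$, depending only on $\Psi$, such that for every real sequence $(y_t)$ with $V_0<\infty$, every $\psi\in\Psi$ and all $1\le t\le n$,
\begin{align}
|\log c_{n,t}(\psi)+\ell_t(\psi)|&\le C\delta_tM_n^2,\label{eq:cpo}\\
\Big|\log m_n(\psi)+\sum_{t=1}^n\ell_t(\psi)+\frac12\log D_n(b)\Big|&\le CM_n^2.\label{eq:marg}
\end{align}
Moreover, $(2n)^{-1}\log D_n(b)\to\lambda(b)$ uniformly on $\Psi$.
\end{lemma}
\begin{proof}
The map $u\mapsto e=(e_{1-q},\ldots,e_n)$ is an affine bijection from $\R^q$ onto $\{e:Be=w\}$. The prior density times the likelihood is proportional to $\exp(-\|e\|^2/2\sigma^2)$. Hence the posterior law of $e$ is $N(\hat e,\sigma^2H)$, where $H$ is the orthogonal projection onto $\ker B$ and $\hat e$ is the solution of $Be=w$ of least norm.

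We first bound $H$, using that $H_{tt}$ is the maximum of $v_t^2$ over unit vectors $v\in\ker B$. For such $v$ and $t\ge1$ we have $v_t=-\sum_{j=1}^qb_jv_{t-j}$, so $v_t^2\le(1-v_t^2)\sum_{j=1}^qb_j^2$. Thus
\begin{equation}
(1-H_{tt})^{-1}\le C,\qquad 1\le t\le n.
\label{eq:lev}
\end{equation}
Next extend $v$ by zero to $\mathbb Z$. The sequence $b(\mathsf L)v$ is bounded by $C$ and is supported on $[1-q,0]\cup[n+1,n+q]$. Convolving it with the Laurent coefficients of $1/b$ recovers $v$, so $|v_t|\le C\delta_t$. Therefore
\begin{equation}
|H_{st}|\le(H_{ss}H_{tt})^{1/2}\le C\delta_s\delta_t,\qquad 1-q\le s,t\le n.
\label{eq:H}
\end{equation}

We now locate $\hat e$. Let $d_t=w_t-a(\mathsf L)y_t$ for $1\le t\le n$ and $d_t=0$ otherwise. Then $d$ is supported on $[1,p]$ and $|d_t|\le CV_0$. Let $e^*$ be the sum of $\eps$ and the convolution of $d$ with the Laurent coefficients of $1/b$, restricted to $[1-q,n]$. Then $Be^*=w$, $|e_t^*-\eps_t|\le C\delta_tM_n$ and $|e_t^*|\le CM_n$. Since $\hat e=e^*-He^*$, (\ref{eq:H}) yields
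\begin{equation}
|\hat e_t-\eps_t|\le C\delta_tM_n,\qquad |\hat e_t^2-\eps_t^2|\le C\delta_tM_n^2.
\label{eq:ehat}
\end{equation}

By (\ref{eq:harmonic}) and a Gaussian integral,
\[
c_{n,t}(\psi)^{-1}=\left(\frac{2\pi\sigma^2}{1-H_{tt}}\right)^{1/2}\exp\left\{\frac{\hat e_t^2}{2\sigma^2(1-H_{tt})}\right\}.
\]
Together with (\ref{eq:lev})--(\ref{eq:ehat}), this proves (\ref{eq:cpo}). The map $(y_1,\ldots,y_n)\mapsto w$ has unit Jacobian, and under the model $w\sim N(0,\sigma^2BB^T)$ once $u$ is integrated out. Since $w^T(BB^T)^{-1}w=\|\hat e\|^2$,
\[
m_n(\psi)=(2\pi\sigma^2)^{-n/2}D_n(b)^{-1/2}\exp(-\|\hat e\|^2/2\sigma^2),
\]
and (\ref{eq:marg}) follows from (\ref{eq:ehat}).

Finally, $BB^T$ is the covariance matrix of the moving average with polynomial $b$ and unit noise variance. So $D_n(b)/D_{n-1}(b)$ is the mean squared error of its best linear predictor from $n-1$ preceding values. By the Kolmogorov--Szeg\H{o} formula \citep[Section 5.8]{BD91}, this error decreases to $e^{2\lambda(b)}$. These functions and their limit are continuous on $\Psi$, so the convergence is uniform by Dini's theorem. Taking logarithms and averaging completes the proof.
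\end{proof}

\subsection{Main convergence result}
Let $\nu_n$ be the posterior of $\psi$. For $\psi\in\Psi$ and a probability measure $\mu$ on $\Psi$, define
\[
K(\psi)=E\ell_0(\psi)+\lambda(b),\qquad \Phi(\mu)=E\log\int_\Psi e^{\ell_0(\psi)}\,d\mu(\psi).
\]
Both are continuous, $\Phi$ for the weak topology, by dominated convergence with the bound $C(1+V_0^2)$.

\begin{theorem}
\label{th:arma}
Let the data be stationary and ergodic with finite variance, and assume (A). Then
\begin{equation}
\frac1n\log m_n\asto-\min_\Psi K,\qquad \frac1n\log\tm_n+\Phi(\nu_n)\asto0.
\label{eq:armalimit}
\end{equation}
If $K$ has a unique minimizer $\tilde\psi=(\tilde a,\tilde b,\tilde\sigma)$ on $\Psi$, then almost surely $\nu_n$ converges weakly to the point mass at $\tilde\psi$, and
\begin{equation}
\Delta_n\asto\lambda(\tilde b).
\label{eq:excess}
\end{equation}
\end{theorem}
\begin{proof}
Let $F_t(\mu)=\log\int e^{\ell_t}d\mu$. The probability measures on $\Psi$ form a compact metrizable space. On it, $(F_t)$ is a stationary ergodic sequence of continuous functions with $E\sup_\mu|F_0(\mu)|<\infty$. For such a sequence the uniform ergodic theorem \citep{Rao62} states that
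\begin{equation}
\sup_\mu\Big|\frac1n\sum_{t=1}^nF_t(\mu)-\Phi(\mu)\Big|\asto0.
\label{eq:uet}
\end{equation}
Applying this to point masses and using Lemma \ref{lem:fixed}, we get $n^{-1}\log m_n(\psi)\to-K(\psi)$ uniformly on $\Psi$, almost surely. Since $K$ is continuous and $\nu$ has support $\Psi$, the first limit in (\ref{eq:armalimit}) follows, and $\nu_n(K>\min K+\eta)\to0$ for every $\eta>0$.

Conditioning on $\psi$ in (\ref{eq:harmonic}) gives $c_{n,t}^{-1}=\int c_{n,t}(\psi)^{-1}d\nu_n(\psi)$. The bound (\ref{eq:cpo}) is uniform in $\psi$, so
\[
\Big|\log\tm_n+\sum_{t=1}^nF_t(\nu_n)\Big|\le CM_n^2=o(n).
\]
With (\ref{eq:uet}) this gives the second limit. If the minimizer is unique, $\nu_n$ converges to the point mass at $\tilde\psi$. Then $\Phi(\nu_n)\to E\ell_0(\tilde\psi)=K(\tilde\psi)-\lambda(\tilde b)$, which proves (\ref{eq:excess}).
\end{proof}

Thus, when the best fit is unique, PBF and BF have the same rate if and only if that fit is invertible. The example in the introduction is the case where $\Psi$ is a single point.

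\begin{remark}
\label{rem:sharp}
The bound (\ref{eq:upper}) is attained for every dimension $d$ and every finite positive value of its right side. Let $\Psi$ be a single point with $q=d$, so that $\theta=u\in\R^d$. Write $B=(B_0\ B_1)$, where $B_1$ is $n\times n$ and unit lower triangular, and put $X=B_1^{-1}B_0$. Then $-\nabla^2\log(\varpi L_n)$ is the constant matrix $J_n=\sigma^{-2}(I_d+X^TX)$, and
\[
\det(I_d+X^TX)=\det(I_n+XX^T)=D_n(b).
\]
By (\ref{eq:ehat}), the posterior mean of $\|u\|^2$ is $O(M_n^2)$, so $\int\log\varpi\,d\Pi_n=o(n)$. Hence both sides of (\ref{eq:upper}) equal $\lambda(b)$. For $b(z)=1+\rho z^d$ with $\rho>1$, this is $\log\rho$.
\end{remark}

\section{Convergence of PBF in nonlinear binary autoregression}
\label{sec:binary}

The identity between the excess and the Lyapunov exponent also holds in a setting that is neither linear nor Gaussian. Let $(y_t)$ be stationary and ergodic with values in $\{-1,1\}$, each value having positive probability. With $\Lambda(x)=1/(1+e^{-x})$, consider the one-parameter model
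\begin{equation}
f_t(\theta)=\Lambda(y_t\eta_t),\qquad \eta_1=\theta,\qquad \eta_{t+1}=T_{y_t}(\eta_t),\qquad \theta\sim N(0,1).
\label{eq:logit}
\end{equation}
We make the following assumption.
\begin{itemize}
\item[(B)] The maps $T_1,T_{-1}:\R\to\R$ have bounded Lipschitz derivatives, and $T_{\pm1}'\ge\rho$ for some $\rho>1$.
\end{itemize}
The two inverse maps are contractions, and both map $[-A,A]$ into itself if $A$ is large. Hence
\[
\eta_t^*=\lim_{k\to\infty}T_{y_t}^{-1}\circ\cdots\circ T_{y_{t+k}}^{-1}(0)
\]
exists, satisfies $|\eta_t^*|\le A$, and is a stationary ergodic solution of the recursion. Put $p_t=\Lambda(y_t\eta_t^*)$ and $\chi_t=T_{y_t}'(\eta_t^*)$. The Lyapunov exponent of this solution is $\lambda=E\log\chi_1>0$.

\begin{theorem}
\label{th:binary}
For such data and the model (\ref{eq:logit}), under (B),
\[
\frac1n\log\tm_n\asto E\log p_1,\qquad \frac1n\log m_n\asto E\log p_1-\lambda.
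\]
In particular $\Delta_n\asto\lambda$.
\end{theorem}
\begin{proof}
Let $n$ be so large that both signs have occurred. For $\varsigma\in\{-1,1\}$, let $s=s(\varsigma)$ be the last index up to $n$ with $y_s=\varsigma$. By the ergodic theorem, $s/n\to1$ almost surely.

Consider the half-line $\Theta_\varsigma=\{\theta:\varsigma(\theta-\eta_1^*)<0\}$. On it, every $\eta_t-\eta_t^*$ has sign $-\varsigma$, and $x=|\eta_s-\eta_s^*|\in(0,\infty)$ may be used as a coordinate. By (B),
\[
|\eta_t-\eta_t^*|\le\rho^{t-s}x\quad(t\le s),\qquad |\eta_t-\eta_t^*|\ge\rho^{t-s}x\quad(t\ge s).
\]
Let $Z_\varsigma=\prod_{t<s}p_t/\chi_t$ and let $\varpi$ be the prior density. The contribution of $\Theta_\varsigma$ to $m_n$ is $Z_\varsigma\int_0^\infty G(x)\,dx$, where
\[
G(x)=\varpi(\theta)\,\prod_{t<s}\left(\frac{f_t}{p_t}\cdot\frac{\chi_t}{T_{y_t}'(\eta_t)}\right)\cdot f_s\cdot\prod_{s<t\le n}f_t.
\]

We bound the three groups of factors. The functions $\log\Lambda$ and $\log T'_{\pm1}$ are Lipschitz, $\log T'_{\pm1}$ is bounded, and $f_t/p_t\le1/\Lambda(-A)$. So for $t<s$, the logarithm of each of the two ratios lies between $-C\rho^{t-s}x$ and $C\min(1,\rho^{t-s}x)$. The upper bounds sum to at most $C\{1+\log(1+x)\}$. Next,
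\[
\Lambda(-A-x)\le f_s\le e^{A-x}.
\]
For $t>s$ we have $y_t=-\varsigma$, so $\Lambda(\rho^{t-s}x-A)\le f_t\le1$. Note that $\prod_{j\ge1}\Lambda(\rho^j-A)>0$, and that $|\theta|\le A+2$ when $x\le2$. It follows that
\begin{equation}
G(x)\le C(1+x)^Ce^{-x}\quad(x>0),\qquad G(x)\ge C^{-1}\quad(1\le x\le2).
\label{eq:G}
\end{equation}
Hence $m_n/(Z_1+Z_{-1})$ stays between two positive constants, and the ergodic theorem gives the limit of $n^{-1}\log m_n$.

The same estimates give $L_n\le C\prod_{t<s}p_t$ on $\Theta_\varsigma$. By (\ref{eq:jensen}),
\[
\limsup_{n\to\infty}n^{-1}\log\tm_n\le E\log p_1.
\]

For the reverse inequality, let $y_t=\varsigma$ and $t<s(\varsigma)$. Outside $\Theta_\varsigma$ we have $f_t\ge p_t$. On $\Theta_\varsigma$, since $\log\Lambda$ has Lipschitz constant $1$,
\[
\frac{p_t}{f_t}\le\exp(\rho^{t-s}x)\le1+\rho^{t-s}xe^{x/\rho}.
\]
Using (\ref{eq:harmonic}), (\ref{eq:G}) and $Z_\varsigma\le Cm_n$, we obtain
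\[
\frac{p_t}{c_{n,t}}\le1+C\rho^{t-s}\int_0^\infty x(1+x)^Ce^{-(1-1/\rho)x}\,dx\le1+C\rho^{t-s}.
\]
So the sum of $\log(p_t/c_{n,t})$ over all $t$ other than $s(1)$ and $s(-1)$ is at most $C$. For each of these two indices, $c_{n,s}\ge m_n/m_{s-1}$, because all factors are at most $1$. This ratio is $e^{-o(n)}$, since $n^{-1}\log m_n$ has a finite limit and $s/n\to1$. Therefore $\log\tm_n\ge\sum_{t\le n}\log p_t-o(n)$, and the result is proved.
\end{proof}

Let $\mathcal H$ be the entropy rate of the data. By the Shannon--McMillan--Breiman theorem, $n^{-1}\log L_n^0\asto-\mathcal H$. Since $c_{n,t}\le1$ for binary data, every model satisfies $\limsup n^{-1}\log PBF^{(n)}\le\mathcal H$ almost surely. This trivial ceiling is the correct one.

\begin{corollary}
\label{cor:entropy}
Let $\kappa>0$ and take $T_y(\eta)=3(\eta-\kappa y)$ in (\ref{eq:logit}). For every stationary ergodic binary process taking both values, almost surely,
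\[
\mathcal H-e^{-\kappa/2}\le\lim_{n\to\infty}\frac1n\log PBF^{(n)}\le\mathcal H,
\qquad
\lim_{n\to\infty}\frac1n\log BF^{(n)}\le-\log\frac32.
\]
\end{corollary}
\begin{proof}
Here $\eta_t^*=\kappa\sum_{j\ge0}3^{-j}y_{t+j}$, so $y_t\eta_t^*\ge\kappa/2$ and $-e^{-\kappa/2}\le\log p_t\le0$. Also $\lambda=\log3$ and $\mathcal H\le\log2$. Apply Theorem \ref{th:binary}.
\end{proof}

According to (\ref{eq:def}), then, a logistic regression with one parameter and a log-concave posterior predicts fair coin tosses almost perfectly. We do not claim that this model satisfies (H). The models of the next section do.

\section{Illustrations: counterexamples under Shalizi's conditions}
\label{sec:examples}

\subsection{A first order moving average fitted to an autoregression}
\label{subsec:ma1}
Let $\M_0$ be the stationary Gaussian AR(1) process with coefficient $\phi\in(0,1)$ and unit innovation variance. Then $n^{-1}\log L_n^0\to-\frac12\log(2\pi e)$, almost surely and in mean. Let $\M$ be (\ref{eq:arma}) with $p=0$ and $q=1$. In this subsection $b$ denotes the scalar coefficient, so that
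\[
y_t=e_t+be_{t-1},\qquad \theta=(b,\sigma,u),\qquad u=e_0.
\]
For $0\le b<1$, the sequence $\eps_t$ is an autoregression with polynomial $(1-\phi z)(1+bz)$ and unit innovation variance. Its variance is
\[
S(b)=\frac{1-\phi b}{(1+\phi b)(1-\phi^2)(1-b^2)}>1,
\]
and $K(b,\sigma)=\frac12\log(2\pi\sigma^2)+S(b)/(2\sigma^2)$. The derivative of $S$ has the sign of $b(1-\phi^2b^2)/(1-b^2)-\phi$. This expression is strictly increasing in $b$, negative at $0$ and positive at $\phi$. So on $(0,1)\times(0,\infty)$ the function $K$ has a unique minimizer $\tilde\psi=(\tilde b,\tilde\sigma)$, with $0<\tilde b<\phi$ and $\tilde\sigma^2=S(\tilde b)$. Put $\tilde h=\log\tilde\sigma$. Since $1<S(\tilde b)<S(0)$,
\begin{equation}
0<\tilde h<-\tfrac12\log(1-\phi^2).
\label{eq:htilde}
\end{equation}

Let $\nu^0$ be uniform on a compact rectangle $\Psi^0\subset(0,1)\times(0,\infty)$ with $\tilde\psi$ in its interior. Let $\nu^1$ and $\Psi^1$ be their images under the reflection $Q(b,\sigma)=(1/b,b\sigma)$. For $\alpha\in[0,1)$ we take
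\[
\nu=(1-\alpha)\nu^0+\alpha\nu^1,\qquad \Theta=(\Psi^0\cup\Psi^1)\times\R.
\]
The reflection leaves $\sigma^2BB^T$ unchanged, so $m_n(Q\psi)=m_n(\psi)$ and hence $K(Q\psi)=K(\psi)$. In particular, $m_n$ does not depend on $\alpha$. Theorem \ref{th:arma} for the prior $\nu^0$ gives
\begin{equation}
\frac1n\log BF^{(n)}\asto\frac12\log(2\pi e)-K(\tilde\psi)=-\tilde h.
\label{eq:ma1bf}
\end{equation}

For the same reason, $\nu_n$ is the mixture, with weights $1-\alpha$ and $\alpha$, of the posterior from $\nu^0$ and its image under $Q$. It converges almost surely to the measure $\mu_\alpha$ that puts these weights on $\tilde\psi$ and $Q\tilde\psi$. By (\ref{eq:armalimit}),
\begin{equation}
\frac1n\log PBF^{(n)}\asto\Gamma(\alpha):=\frac12\log(2\pi e)-\Phi(\mu_\alpha).
\label{eq:ma1pbf}
\end{equation}
The function $\Gamma$ is continuous on $[0,1]$, and $\Gamma(0)=-\tilde h$. Since $E\ell_0(Q\tilde\psi)=K(\tilde\psi)-\log(1/\tilde b)$, we obtain from (\ref{eq:htilde}) that
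\begin{equation}
\Gamma(1)=-\tilde h+\log(1/\tilde b)>\log\frac{\sqrt{1-\phi^2}}{\phi}.
\label{eq:gamma1}
\end{equation}
The right side tends to infinity as $\phi\to0$.

\subsubsection{Verification of the assumptions}
The set $\Theta$ is closed in $\R^3$. Each $f_t$ is continuous in $\theta$ and the data, and is bounded because $\sigma$ is bounded away from zero. In particular (S1) holds. Solving the recursion gives
\[
e_t=\eps_t(\psi)+(-b)^t\{u-\eps_0(\psi)\}.
\]
On $\Psi^0\times[-j,j]$ the second term decays geometrically, uniformly in $\theta$. By (\ref{eq:uet}), $-n^{-1}\log R_n(\theta)$ converges almost surely, uniformly on this set, to
\[
h(\theta)=K(\psi)-\tfrac12\log(2\pi e).
\]
Its expectation has the same limit.

For a fixed $\theta\in\Psi^1\times\R$ we have $b>1$, and $u-\eps_0(\psi)$ is a non-degenerate normal variable. So $e_t^2$ grows exponentially, both almost surely and in expectation, and $h(\theta)=\infty$ in both senses. This proves (S2) and (S3), with $I=\Psi^1\times\R$. Since $\Pi(I)=\alpha<1$, (S4) holds. The infimum of $h$ equals its essential infimum $\tilde h>0$, and is attained at $\tilde\theta=(\tilde\psi,0)$.

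Let $\G_j=\{\theta\in\Theta:|u|\le j\}$. Then $\Pi(\G_j^c)\le2e^{-j^2/C}$, which gives (S5)(1) for every $\gamma$. We have just checked (S5)(2), and $h(\G_j)=\tilde h$ gives (S5)(3). Conditions (S6) and (S7) follow from (\ref{eq:ma1bf}) and Lemma \ref{lem:s6}. Applying the intermediate value theorem to $\Gamma$, we arrive at the following result.

\begin{theorem}
\label{th:ma1}
For all $\phi\in(0,1)$ and $\alpha\in[0,1)$, the three-parameter model above satisfies (H), and $n^{-1}\log BF^{(n)}\asto-h(\tilde\theta)<0$. As $\alpha$ varies, the marginal law of the data under the model stays fixed, while the almost sure limit of $n^{-1}\log PBF^{(n)}$ takes every value in
\[
\big[-h(\tilde\theta),\ -h(\tilde\theta)+\log(1/\tilde b)\big).
\]
As $\phi$ also varies, it takes every positive value. In particular, (H) does not imply (\ref{eq:claim}).
\end{theorem}

For example, when $\phi=1/2$ we have $\tilde b\approx0.43$. The rate of BF is about $-0.03$, and the rate of PBF can be anything from that value to about $0.82$.

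\begin{remark}
Here $\Pi_n(I)=\alpha$ for every $n$. So (S1)--(S7), read as in Appendix \ref{app}, do not force the posterior to concentrate near the minimizers of $h$, contrary to Theorem 3 of \citet{Shalizi09}. \citet{Mildner26} has already reported errors in Shalizi's proofs and given a counterexample to his theorem on contraction rates. The next example shows that adding posterior consistency to (H) would not restore (\ref{eq:claim}).
\end{remark}

\subsection{A model whose leave-one-out posteriors are all consistent}
Under $\M_0$ let the $y_t$ be independent $N(1,1)$ variables. Then $M_n^2=O(\log n)$ almost surely, and in this subsection constants may depend on the data sequence. Fix $\rho>1$, and let $\psi_\rho$ be given by
\[
a(z)=1-z/\rho,\qquad b(z)=1-\rho z,\qquad \sigma=1/\rho.
\]
This is an all-pass filter: $|a/b|=\sigma$ on the unit circle. Hence $E\eps_0^2=\sigma^2Ey_0^2=2\sigma^2$, and
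\begin{equation}
E\ell_0(\psi_\rho)=\tfrac12\log(2\pi)-\log\rho+1.
\label{eq:allpass}
\end{equation}

Let $\Theta=\{\tilde\theta\}\cup(\{1,2,\ldots\}\times\R)$. Under $\tilde\theta$ the observations are independent $N(0,1)$ variables. Under $(k,u)$, put $x_t=y_t+1/k$. For $t$ outside the window $(k,k^3]$, the variable $x_t$ is $N(0,1)$ independently of the past. The variables $x_{k+1},\ldots,x_{k^3}$ follow (\ref{eq:arma}) with parameter $\psi_\rho$, started afresh with presample innovation $u$. Under the prior, $k$ has probability $2^{-k}$ and, independently, $u\sim N(0,\rho^{-2})$.

The distance from $(k,u)$ is defined to be $1/k$ to $\tilde\theta$, $\min(|u-u'|,1)/k$ to $(k,u')$, and $1/k+1/k'$ to $(k',u')$ when $k'\ne k$. This makes $\Theta$ a complete separable metric space. We write $m_n(k)$ and $c_{n,t}(k)$ for the quantities (\ref{eq:def}) with $k$ fixed.

\subsubsection{The posterior and the two factors}
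Integrate out $u$. By reflection, the variables $w_j$ of the window have the law of $\xi_j-\xi_{j-1}/\rho$, where $\xi_0,\xi_1,\ldots$ are independent $N(0,1)$ variables. So $(x_{k+j})_j$ has the law of $(\xi_j-\rho^{-j}\xi_0)_j$, with covariance matrix equal to the identity plus $vv^T$, where $v_j=\rho^{-j}$. The log-density of this law differs from the standard normal one by
\[
-\frac12\log(1+\|v\|^2)+\frac{(\sum_jv_jx_{k+j})^2}{2(1+\|v\|^2)}=O(\log n),
\]
where only the observed part of the window is used. Consequently, uniformly in $k$,
\begin{equation}
\log\frac{m_n(k)}{L_n(\tilde\theta)}=-\frac{n\bar y_n}{k}-\frac{n}{2k^2}+O(\log n),
\label{eq:mk}
\end{equation}
where $\bar y_n\to1$ is the sample mean. Using the term $k=\lceil\sqrt n\rceil$ for the lower bound, we get $-C\sqrt n\le\log\{m_n/L_n(\tilde\theta)\}\le C\log n$ for large $n$. Therefore
\begin{equation}
\frac1n\log BF^{(n)}\asto-\frac12.
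\label{eq:bf2}
\end{equation}
Now use (\ref{eq:mk}) for small $k$ and the prior tail for large $k$. For all large $n$,
\begin{equation}
\Pi_n\big(k\notin[n^{2/5},n^{3/5}]\big)\le\exp(-n^{3/5}/4),
\label{eq:kconc}
\end{equation}
and for each fixed $k_0$ the probability $\Pi_n(k\le k_0)$ is exponentially small in $n$.

For $t$ outside the window, $c_{n,t}(k)$ is the standard normal density at $x_t$. For $t$ inside it, we apply Lemma \ref{lem:fixed} to the sequence $(y_{k+j}+1/k)_{j\in\mathbb Z}$. In both cases
\begin{equation}
|\log c_{n,t}(k)|\le C\log n\qquad\text{for all $k$ and $t\le n$.}
\label{eq:crude}
\end{equation}
The same bound holds for $c_{n,t}$, because
\begin{equation}
c_{n,t}^{-1}=\sum_k\Pi_n(k)\,c_{n,t}(k)^{-1}.
\label{eq:mix}
\end{equation}
The $t$-th leave-one-out posterior gives $k$ the probability $\Pi_n(k)c_{n,t}/c_{n,t}(k)\le n^C\Pi_n(k)$. So it too puts exponentially small mass outside each neighbourhood of $\tilde\theta$, uniformly in $t$.

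Let $n^{2/5}\le k\le n^{3/5}$ and $2n^{3/5}\le t\le n-n^{3/5}$. Then $k^3\ge n$, and $t$ is at distance at least $n^{3/5}$ from both $k$ and $n$. Adding $1/k$ to the data changes $\eps_t$ by $O(1/k)$. Hence (\ref{eq:cpo}) gives
\[
-\log c_{n,t}(k)=\ell_t(\psi_\rho)+o(1),
\]
uniformly over these $k$ and $t$. By (\ref{eq:kconc}) and (\ref{eq:crude}), the other values of $k$ contribute $o(1)$ to (\ref{eq:mix}). Since $\ell_t$ is bounded below, $-\log c_{n,t}=\ell_t(\psi_\rho)+o(1)$ uniformly over these $t$. The remaining $t$ contribute $O(n^{3/5}\log n)$ to $\log\tm_n$. By the ergodic theorem and (\ref{eq:allpass}),
\[
\frac1n\log PBF^{(n)}\asto\frac12\log(2\pi e)-E\ell_0(\psi_\rho)=\log\rho-\frac12.
\]

\subsubsection{Verification of the assumptions}
Each $f_t$ is at most $\rho/\sqrt{2\pi}$ and is continuous in $u$. For $k\ge t$ it is the standard normal density at $y_t+1/k$, so it is also continuous at $\tilde\theta$. Condition (S1) is clear. For fixed $(k,u)$ the window involves finitely many factors, each with an integrable logarithm. So (S2)--(S4) hold, with
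\[
h(\tilde\theta)=\tfrac12,\qquad h(k,u)=\tfrac12(1+1/k)^2.
\]

Take $\G_j=\{\tilde\theta\}\cup\{(k,u):k\le j^2,\ |u|\le j\}$. Then $\Pi(\G_j^c)\le2^{-j^2}+2e^{-j^2/2}$ and $h(\G_j)\to\frac12=h(\Theta)$. The set $\G_j$ involves finitely many windows, and the log-likelihood of each is bounded on $|u|\le j$. Thus the convergence in (S3) is uniform on $\G_j$, and (S5) holds. Conditions (S6) and (S7) follow from (\ref{eq:bf2}) and Lemma \ref{lem:s6}. We have proved the following.

\begin{theorem}
\label{th:consistent}
For every $\rho>1$ the model above satisfies (H), and $h$ is finite and continuous with unique minimizer $\tilde\theta$. Almost surely, the posterior and all leave-one-out posteriors put exponentially small mass outside each neighbourhood of $\tilde\theta$, uniformly in the deleted index. Nevertheless,
\[
\frac1n\log BF^{(n)}\asto-h(\tilde\theta),\qquad \frac1n\log PBF^{(n)}\asto-h(\tilde\theta)+\log\rho.
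\]
\end{theorem}

\begin{remark}
When the conditional densities do not involve covariates, the inverse PBF in the first inverse setup of \citet{CB20} coincides with the forward one. So both examples also contradict their Theorem 3. We make no claim about their second inverse setup or about their particular regression examples.
\end{remark}

\section{Convergence of PBF when blocks are deleted}
\label{sec:blocks}

We finally ask whether deleting more factors, in the manner of \citet{BCN94}, removes the excess. For $S\subset\{1,\ldots,n\}\setminus\{t\}$, put
\[
c_t(S)=\frac{\int f_t\prod_{s\in S}f_s\,d\Pi}{\int\prod_{s\in S}f_s\,d\Pi}.
\]
Let $g=g_n$ be non-random integers with $0\le g<n$. In the \emph{forward} scheme, $S$ consists of the indices outside $[t,t+g]$. In the \emph{symmetric} scheme, it consists of those outside $[t-g,t+g]$. Let $\Delta_n^{\rm f}$ and $\Delta_n^{\rm s}$ be the corresponding excesses, obtained by using $c_t(S)$ in place of $c_{n,t}$. The forward scheme with $g=n-1$ leaves out the whole future, and by the chain rule it reproduces $m_n$ exactly.

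\begin{theorem}
\label{th:blocks}
Let the data be stationary and ergodic with finite variance. Consider (\ref{eq:arma}) with $a=1$ and $b(z)=1+\rho z^q$, where $\rho>1$ and $\sigma$ are known. Then, almost surely:
\begin{enumerate}
\item[(a)] $\Delta_n^{\rm f}=(1-g_n/n)\log\rho+o(1)$;
\item[(b)] if $g_n^2/n\to\kappa\in[0,\infty]$, then $\Delta_n^{\rm s}\to(1-\kappa/q)\log\rho$, and the same holds along subsequences.
\end{enumerate}
Hence $\Delta_n^{\rm f}\to0$ if and only if $g_n/n\to1$, and no sequence $(g_n)$ gives $\Delta_n^{\rm s}\to0$ for both $q=1$ and $q=2$.
\end{theorem}
\begin{proof}
The likelihood and the prior factor over the residue classes modulo $q$, each class involving one coordinate of $u$. Fix $t$ and $S$, and parametrize the class of $t$ by $v=e_t-\eps_t$. Then $e_{t+jq}=\eps_{t+jq}+(-\rho)^jv$. Let $\mathcal J$ be the set of integers $j$ with $t+jq\in S\cup\{1-q,\ldots,0\}$. It is non-empty and does not contain $0$. The posterior of $v$ based on $S$ is $N(\hat v,\sigma^2/P)$, where
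\[
P=\sum_{j\in\mathcal J}\rho^{2j},\qquad \hat v=-\frac1P\sum_{j\in\mathcal J}(-\rho)^j\eps_{t+jq}.
\]
Therefore
\begin{equation}
-\log c_t(S)=\frac12\log\{2\pi\sigma^2(1+P^{-1})\}+\frac{(\eps_t+\hat v)^2}{2\sigma^2(1+P^{-1})}.
\label{eq:block}
\end{equation}

Let $J=\max\mathcal J$ and $W_s=\sum_{i\ge0}\rho^{-i}|\eps_{s-iq}|$. Then $\rho^{2J}\le P\le C\rho^{2J}$ and $|\hat v|\le\rho^{-J}W_{t+Jq}$. The sequence $(W_s)$ is stationary, ergodic and square integrable, so $N_n=1+\max_{1-q\le s\le n}W_s^2$ is $o(n)$ almost surely. From (\ref{eq:block}),
\begin{align}
-\log c_t(S)&=\ell_t+O(\rho^{-J}N_n)&&\text{if }J\ge1,\label{eq:future}\\
-\log c_t(S)&=|J|\log\rho+O(1+W_t^2+W_{t+Jq}^2)&&\text{if }J\le-1,\label{eq:nofuture}
\end{align}
and the remainder in (\ref{eq:nofuture}) is at least $-C$. In both schemes, if $t\le n-g-q$ then $S$ contains the last $q$ indices, so $J=\lfloor(n-t)/q\rfloor\ge1$. The remainders in (\ref{eq:future}) for these $t$ sum to $O(N_n)=o(n)$.

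(a) There are at most $q-1$ indices with $n-g-q<t<n-g$. For each of them either $J\ge1$ or $J=-1$, so $\log c_t(S)$ and $\ell_t$ are both $O(N_n)$. For $t\ge n-g$ we have $S=\{1,\ldots,t-1\}$, and the product of these $c_t(S)$ is $m_n/m_{n-g-1}$. With $m_0=D_0=1$, Lemma \ref{lem:fixed} gives
\[
n\Delta_n^{\rm f}=-\sum_{t<n-g}\ell_t-\log m_{n-g-1}+o(n)=\frac12\log D_{n-g-1}(b)+o(n)=(n-g)\log\rho+o(n).
\]

(b) Suppose first that $\kappa<\infty$, so that $g=O(\sqrt n)$. The indices $t\le n-g-q$ contribute $nE\ell_0+o(n)$ to $-\sum_t\log c_t(S)$. The next $q-1$ indices contribute $O(g+N_n)=o(n)$. For large $n$, each of the $g+1$ indices $t\ge n-g$ has $|J|=\lfloor g/q\rfloor+1$. Their remainders in (\ref{eq:nofuture}) sum to at most $C\sum_{s=n-2g-q}^n(1+W_s^2)$, which is $o(n)$ by the ergodic theorem. Thus
\[
-\frac1n\sum_{t=1}^n\log c_t(S)\to E\ell_0+\frac\kappa q\log\rho.
\]
Since $-n^{-1}\log m_n\to E\ell_0+\log\rho$, the claim follows.

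Suppose now that $\kappa=\infty$. Every term (\ref{eq:block}) is bounded below by a constant. There are at least $g/2$ indices $t\ge\max(n-g,n/2)$, and each of them has $J\le-g/(2q)$. By (\ref{eq:nofuture}),
\[
-\sum_{t=1}^n\log c_t(S)\ge\frac{g^2}{4q}\log\rho-Cn,
\]
so $\Delta_n^{\rm s}\to-\infty$. Both arguments apply along any subsequence.

For the last assertion, pass to a subsequence along which $g_n^2/n$ converges in $[0,\infty]$. Its limit cannot equal both $1$ and $2$.
\end{proof}

\section{Summary and future direction}
\label{sec:summary}

Deleting a conditional density from the likelihood does not delete the observation, which remains in all later conditional densities. In the ARMA models with a unique best fit and in the logistic models studied here, the resulting excess of the PBF rate over the BF rate is the sum of the positive Lyapunov exponents of the recursion. The excess can attain the general bound of Theorem \ref{th:upper}, and it can reverse the comparison with the true model under all the hypotheses of \citet{CB20}. Posterior consistency does not prevent this. In the models of Section \ref{sec:blocks}, blocks of length $o(\sqrt n)$ leave the excess unchanged.

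These conclusions concern the definition (\ref{eq:def}). The conditional density of $y_t$ given all other observations, computed from the joint marginal law, is a different quantity. It depends on the model only through that law, so it cannot distinguish the priors of Section \ref{subsec:ma1}.

Two cases remain open. One is that of ARMA priors whose support meets the unit circle, where the estimates of Lemma \ref{lem:fixed} are not uniform. The other is that of nonlinear recursions with a multidimensional state, or with expansion only on average. It would be interesting to know when the excess is still the sum of the positive Lyapunov exponents there.

\appendix
\section*{Appendix}

\section{Shalizi's conditions and a sufficient condition for (S6) and (S7)}
\label{app}

For $A\subset\Theta$, let $h(A)$ be the $\Pi$-essential infimum of $h$ on $A$. The conditions of \citet{Shalizi09}, as used by \citet{CB20}, are as follows.
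\begin{itemize}
\item[(S1)] $R_n(\theta)$ is jointly measurable in the first $n$ observations and $\theta$.
\item[(S2)] The limit $h(\theta)\in[0,\infty]$ exists for every $\theta$ and is measurable.
\item[(S3)] For each $\theta$, $n^{-1}\log R_n(\theta)\to-h(\theta)$ almost surely.
\item[(S4)] The set $I=\{h=\infty\}$ has $\Pi(I)<1$.
\item[(S5)] There are sets $\G_j\to\Theta$ such that (1) $\Pi(\G_j^c)\le\zeta e^{-\gamma j}$ for some $\zeta>0$ and $\gamma>2h(\Theta)$; (2) the convergence in (S3) is uniform on $\G_j\setminus I$; and (3) $h(\G_j)\to h(\Theta)$.
\item[(S6)] For every $\delta>0$, almost surely $j>\tau(\G_j,\delta)$ for all large $j$. Here $\tau(A,\delta)$ is the least integer such that, for all larger $n$,
\[
\frac1n\log\int_AR_n\,d\Pi\le\delta+\limsup_{k\to\infty}\frac1k\log\int_AR_k\,d\Pi.
\]
\item[(S7)] $h(\G_j\cap A)\to h(A)$ whenever $\Pi(A)>0$.
\end{itemize}
We read (S5)(2) as uniform convergence on each fixed $\G_j\setminus I$. This is the sense in which \citet[Section 7.1.1]{CB20} verify it.

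\begin{lemma}
\label{lem:s6}
Suppose that (S1)--(S5) hold with $\G_j$ increasing to $\Theta$, and that $n^{-1}\log BF^{(n)}\asto-h(\Theta)$. Then (S6) and (S7) hold.
\end{lemma}
\begin{proof}
Fix $\delta>0$. Almost surely there is a finite $N$ such that, for all $n>N$ and all $j$,
\[
\frac1n\log\int_{\G_j}R_n\,d\Pi\le\frac1n\log BF^{(n)}\le-h(\Theta)+\frac\delta2.
\]
By (S5)(2) and (S5)(3), for all large $j$,
\[
\liminf_{k\to\infty}\frac1k\log\int_{\G_j}R_k\,d\Pi\ge-h(\G_j)\ge-h(\Theta)-\frac\delta2.
\]
So $\tau(\G_j,\delta)\le N$ for all large $j$, which gives (S6).

For (S7), note that $h(\G_j\cap A)\ge h(A)$. If $c>h(A)$, then $A\cap\{h<c\}$ has positive prior probability, and so does its intersection with $\G_j$ for large $j$. Thus $h(\G_j\cap A)\le c$ for large $j$.
\end{proof}

\end{document}
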